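\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{shuffle}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CM}{\mathcal{H}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}

\title{Sharp Sample Size Exponents for Signature Lasso\\ on Fractional Brownian Motion with $H>1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
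Signature regression fits a functional of a path by a linear combination of its iterated integrals up to a level $K$. Whether the Lasso can recover the coefficients depends on how close these features are to being linearly dependent. We determine this for time-augmented fractional Brownian motion in a fixed dimension $d$, with Hurst parameter $H\in(1/4,1)$. After exact redundancies are removed and the features are scaled to unit second moment, the smallest eigenvalue of their Gram matrix is $(K!)^{-\kappa+o(1)}$ as $K\to\infty$. Here $\kappa=1-2H$ for $H\le1/2$ and $\kappa=(2H-1)d/(d+1)$ for $H\ge1/2$. We also find the exponent of the sparse eigenvalues when the sparsity is a positive power of the number of features. For $H<1/2$ such sparsity does not change the exponent, while for $H>1/2$ the exponent is an explicit piecewise linear function of the power. In a well-specified model with Gaussian noise, $H\neq1/2$ and no sparsity restriction, it follows that $N$ paths allow uniformly consistent estimation of the standardized coefficients up to level $(1+o(1))\log N/(\kappa\log\log N)$, and no further. A lightly penalized Lasso reaches this level. With the usual penalty of order $\sqrt N$ it reaches half of it.
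\end{abstract}

\section{Introduction}

A regression can identify its coefficients only if no combination of its features is nearly zero. Signature features are iterated integrals of one and the same path, so near-cancellations are to be expected, and they become more severe as the truncation level grows. This paper measures the worst cancellation for fractional Brownian motion. From it we derive the number of sample paths that signature Lasso needs.

\textbf{Fractional Brownian Motions.}
Fix $d\ge1$. Let $B=(B^1,\dots,B^d)$ be a fractional Brownian motion (fBm) on $[0,1]$. Its components are independent centered Gaussian processes with $B^i_0=0$ and
\[
\E[(B^i_t-B^i_s)^2]=|t-s|^{2H}.
\]
We assume $1/4<H<1$ throughout. In this range the iterated integrals of the piecewise linear interpolations of $B$ converge as the mesh tends to zero \cite{CQ,FV}, and we use these limits. They are Young integrals for $H>1/2$ and Stratonovich integrals for $H=1/2$.

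\textbf{Signature of a Path.}
The signature goes back to Chen \cite{Chen} and is the basic object of rough path theory \cite{Lyons}. We include time as the coordinate $B^0_t=t$.

\begin{definition}[Signature]
For a word $w=w_1\cdots w_k$ in the letters $0,1,\dots,d$, put
\[
S_w=\int_{0<t_1<\dots<t_k<1}dB^{w_1}_{t_1}\cdots dB^{w_k}_{t_k},\qquad S_\emptyset=1 .
\]
We write $|w|$ for the length of $w$, $z(w)$ for its number of zeros, and $m(w)=|w|-z(w)$. For a finite linear combination of words $\ell=\sum\ell_ww$, we put $\ip{\ell}{S}=\sum\ell_wS_w$.
\end{definition}

The shuffle product $v\shuffle w$ is the sum of all interleavings of $v$ and $w$, and $S_vS_w=\ip{v\shuffle w}{S}$. Since $S_0=1$, this identity creates exact linear relations. They are removed in the following standard way \cite{DT,BJA}.

\begin{definition}[Standardized features]
Let $\W$ be the set of words that do not end in $0$, including the empty word. Let $\W_K$ consist of those of length at most $K$; there are $p=(d+1)^K$ of them. Put
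\[
\sigma_w=\|S_w\|_{L^2},\qquad Z=(S_w/\sigma_w)_{w\in\W_K},\qquad R_K=\E[ZZ^\top].
\]
\end{definition}

These $p$ features span all signature components of level at most $K$. Our main result is that
\begin{equation}\label{eq:main}
\lambda_{\min}(R_K)=(K!)^{-\kappa+o(1)},\qquad
\kappa=\begin{cases}1-2H,&1/4<H\le1/2,\\[2pt] (2H-1)\,\dfrac{d}{d+1},&1/2\le H<1,\end{cases}
\end{equation}
together with the corresponding formula for sparse eigenvalues. Thus for $H\ne1/2$ the smallest eigenvalue decays faster than every power of $1/p$.

The statistical study of signature regression includes Fermanian \cite{Fer} and Guo, Wang, Zhang and Zhao \cite{GWZZ}. The latter treat the Lasso at a fixed level for Brownian and Ornstein--Uhlenbeck inputs. Our starting point is the paper of Mohaddes, Iafrate and Lederer \cite{MIL}, who raise the consistency question for fBm with the regime $p\gg N$ in mind. Building on \cite{BC,NT}, they give upper bounds on moments of signature components. For $H<1/2$ these concern the lift of \cite{NT} and levels up to $1/H$. Upper bounds do not exclude collinearity, so a lower bound on the Gram matrix is still needed.

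The lower bounds available so far are qualitative or concern fixed levels. Dupire and Tissot-Daguette \cite{DT} prove linear independence of the features as functions of the path. Bourdon, Jourdain and Andr\`es \cite{BJA} prove it for uniformly elliptic diffusions. Huber \cite{Hub} evaluates smallest eigenvalues at low levels. The recent Lasso guarantees of Horvath et al.\ \cite{HSSWZ} and of Cheng, Guo and Hambly \cite{CGH} assume a bound on the inverse of the active Gram matrix or on a restricted eigenvalue. We know of no earlier estimate of the decay in $K$ for $H\neq1/2$.

Some of our tools are borrowed. Differentiating the signature in Cameron--Martin directions is standard; see for example \cite{CF}. We decouple disjoint time intervals with the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. Our lemma on sparse tensors combines the partial derivative method \cite{NW} with the trace bound for the rank of a nearly diagonal matrix \cite{Alon}. The main new step is Proposition \ref{prop:det}, which recovers a signature functional stably from its derivatives at a single rough path.

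\section{Lasso regression for fractional Brownian motions}

\subsection{Signature Lasso regression}

Let $Z_1,\dots,Z_N$ be the feature vectors of $N$ independent copies of $B$. We observe them together with
\begin{equation}\label{eq:model}
y_i=Z_i^\top\beta+\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $\epsilon_i$ are independent standard normal variables, independent of the paths. This is the model of \cite{GWZZ,MIL}, written in standardized, non-redundant coordinates. The Lasso \cite{Tib} is
\begin{equation}\label{eq:lasso}
\hat\beta(\lambda)\in\arg\min_{\beta'\in\R^p}\Big[\sum_{i=1}^N(y_i-Z_i^\top\beta')^2+\lambda\sum_{w\in\W_K}\hat r_w|\beta'_w|\Big].
\end{equation}
We allow either $\hat r_w=1$ or $\hat r_w^2=N^{-1}\sum_iZ_{i,w}^2$. The second choice is the empirical standardization of \cite{GWZZ}.

\subsection{Consistency and sparse eigenvalues}

All limits are taken as $K\to\infty$, with $H$ and $d$ fixed. The sparsity $s\ge1$, the sample size $N\to\infty$ and the penalty $\lambda$ may depend on $K$.

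\begin{definition}[Consistency]
Let $\mathcal B(s)$ be the set of $\beta\in\R^p$ with $\|\beta\|_2\le1$ and at most $s$ nonzero entries. An estimator $\hat\beta$ is \emph{consistent on $\mathcal B(s)$} if, for every $t>0$,
\[
\sup_{\beta\in\mathcal B(s)}\mathbb P_\beta(\|\hat\beta-\beta\|_1>t)\to0 .
\]
\end{definition}

Consistency is governed by the sparse eigenvalue
\[
\phi_K(s)=\min\{\beta^\top R_K\beta:\ \beta\in\mathcal B(s),\ \|\beta\|_2=1\},
\]
which equals $\lambda_{\min}(R_K)$ for $s\ge p$. The next section determines its rate of decay.

\section{Sharp bounds for covariance of signature terms}

Both ranges of $H$ rest on a quantitative form of linear independence. Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and identify $\R^d$ with the span of $e_1,\dots,e_d$. We put $e_w=e_{w_1}\otimes\dots\otimes e_{w_k}$ and $\ip{\ell}{e_w}=\ell_w$. For $v\in\R^d$, let $U_v$ be the automorphism of the tensor algebra that sends $e_0$ to $e_0+v$ and fixes $e_1,\dots,e_d$. It describes the effect of adding the drift $vt$ to a path.

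\begin{theorem}[Coefficient inequality]\label{thm:coef}
Let $1/4<H<1$ and $\varepsilon,V>0$. For all sufficiently large $K$, the following holds for every $\ell$ supported on $\W_K$ and every word $w$ with $|w|\le K$.
\begin{enumerate}
\item[(a)] We have
\[
|\ell_w|\le K^{z(w)+Hm(w)+(1/2-H)_+K+\varepsilon K}\,\|\ip{\ell}{S}\|_{L^2}.
\]
\item[(b)] If $H\ge1/2$ and $|v|\le V\sqrt K$, then
\[
|\ip{\ell}{U_ve_w}|\le K^{z(w)+Hm(w)+\varepsilon K}\,\|\ip{\ell}{S}\|_{L^2}.
\]
\end{enumerate}
\end{theorem}

To pass to standardized coefficients we use the following auxiliary bounds.

\begin{lemma}[Second moments]\label{lem:mom}
Let $1/4<H<1$. There is $C=C(H,d)$ such that, for $K\ge1$ and $|w|\le K$,
\[
C^{-K}K^{-z(w)-m(w)/2}\le\sigma_w\le C^KK^{-z(w)-\min(H,1/2)\,m(w)}.
\]
\end{lemma}

The Appendix contains the proofs of all statements in this section.

\subsection{Covariance when $H\ge1/2$}

Let $g:[0,\infty)\to[0,1)$ be the function that interpolates linearly between the points
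\begin{equation}\label{eq:nodes}
\Big(\frac{\log j!}{j},\ 1-\frac1j\Big),\qquad j=1,\dots,d+1,
\end{equation}
and equals $d/(d+1)$ after the last of them. For $d=1$ it is $g(\chi)=\min(\chi/\log2,\,1/2)$.

\begin{theorem}[Sparse eigenvalues for $H\ge1/2$]\label{thm:smooth}
Let $1/2\le H<1$ and $K^{-1}\log s\to\chi\in[0,\infty)$. Then
\[
\phi_K(s)=(K!)^{-(2H-1)g(\chi)+o(1)}.
\]
\end{theorem}

The function $g$ has a simple origin. A drift of size $\sqrt K$ already accounts for the $L^2$ norm of a deep component, up to exponential factors. Determinants do not see a drift. A $j\times j$ determinant occupies $j$ positions of a word, has $j!$ terms, and removes the drift from $j-1$ of its letters. Theorem \ref{thm:smooth} says that concatenating determinants is the most economical way to create cancellation.

\subsection{Covariance when $H<1/2$}

\begin{theorem}[Sparse eigenvalues for $H<1/2$]\label{thm:rough}
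Let $1/4<H<1/2$.
\begin{enumerate}
\item[(a)] If $K^{-1}\log s\to\chi\in(0,\infty)$, then $\phi_K(s)=(K!)^{-(1-2H)+o(1)}$.
\item[(b)] For every $A>0$ there is an integer $r$ such that $\phi_K(K^r)\le p^{-A}$ for all large $K$.
\end{enumerate}
\end{theorem}

Here the mechanism is the opposite one. Single components are large because of oscillations of the path, and summing over the positions of a few time letters cancels these oscillations. Taking $s=p$ in Theorems \ref{thm:smooth} and \ref{thm:rough} gives \eqref{eq:main}.

\section{Consistency results}

For $\chi>0$, put $\kappa(\chi)=1-2H$ if $H<1/2$ and $\kappa(\chi)=(2H-1)g(\chi)$ if $H\ge1/2$. The constant in \eqref{eq:main} is $\kappa=\kappa(\log(d+1))$.

\begin{theorem}[Sample size for consistency]\label{thm:stat}
Let $1/4<H<1$. In the model \eqref{eq:model}, suppose that
\[
\frac{\log s}{K}\to\chi\in(0,\log(d+1)],\qquad \frac{\log N}{\log K!}\to\nu\in[0,\infty].
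\]
\begin{enumerate}
\item[(a)] If $\nu<\kappa(\chi)$, no estimator is consistent on $\mathcal B(s)$, even with $\|\cdot\|_2$ in place of $\|\cdot\|_1$.
\item[(b)] If $\nu>\kappa(\chi)$, least squares over the vectors with at most $s$ nonzero entries is consistent on $\mathcal B(s)$.
\item[(c)] Let $\lambda\ge1$ and $\log\lambda/\log N\to\zeta\in[0,1)$. The Lasso \eqref{eq:lasso} is consistent on $\mathcal B(s)$ if $(1-\zeta)\nu>\kappa$. It is not consistent on $\mathcal B(s)$ if $(1-\zeta)\nu<\kappa(\chi)$.
\end{enumerate}
The two thresholds in (c) coincide for every $\chi>0$ when $H\le1/2$, and for $\chi\ge\log((d+1)!)/(d+1)$ when $H>1/2$.
\end{theorem}

\begin{proof}
Write $R=R_K$. Let $\beta^*\in\mathcal B(s)$ be a unit vector with $\beta^{*\top}R\beta^*=\phi_K(s)$.

(a) The Kullback--Leibler divergence between the laws of the data under $0$ and under $\beta^*$ is $N\phi_K(s)/2$, which tends to zero. So does their total variation distance, while $\|\beta^*-0\|_2=1$.

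For the other parts we may assume $\nu>0$, because the negative claim in (c) follows from (a) when $\nu=0$. Put $\hat R=N^{-1}\sum Z_iZ_i^\top$ and $\xi=N^{-1}\sum Z_i\epsilon_i$. The entries of $R^{-1/2}Z$ are orthonormal and lie in the Wiener chaoses of order at most $K$. By hypercontractivity their fourth moments are at most $9^K$. Hence
\begin{equation}\label{eq:conc}
\E\|R^{-1/2}\hat RR^{-1/2}-I\|_F^2\le 9^Kp^2/N\to0,\qquad \E\|R^{-1/2}\xi\|_2^2=p/N .
\end{equation}
We work on the event $R/2\preceq\hat R\preceq2R$, whose probability tends to one. On it, $1/2\le\hat r_w\le2$. Put $\Delta=\hat\beta-\beta$.

(b) The vector $\Delta$ has at most $2s$ nonzero entries, and $\Delta^\top\hat R\Delta\le2\xi^\top\Delta$. Thus $\|R^{1/2}\Delta\|_2\le4\|R^{-1/2}\xi\|_2$. Uniformly in $\beta$,
\[
\|\Delta\|_1=O_P\big(p/\sqrt{N\phi_K(2s)}\big)=o_P(1).
\]

(c) The optimality condition for \eqref{eq:lasso} is
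\begin{equation}\label{eq:kkt}
\hat R\Delta=\xi-\frac{\lambda}{2N}u,\qquad |u_w|\le2,\qquad u_w\hat\beta_w\ge|\hat\beta_w|/2 .
\end{equation}
Multiplying by $\Delta$ gives $\|R^{1/2}\Delta\|_2\le2\|R^{-1/2}(\xi-\lambda u/2N)\|_2$. Therefore, uniformly in $\beta$,
\[
\|\Delta\|_1=O_P\bigg(\frac{p}{\sqrt{N\phi_K(p)}}+\frac{p\lambda}{N\phi_K(p)}\bigg).
\]
This tends to zero if $(1-\zeta)\nu>\kappa$.

For the converse take $\beta=\beta^*$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives $\Delta^\top\hat R\Delta\le2\xi^\top\Delta+2\lambda\sqrt p/N$. As $\lambda\ge1$, this yields $\|R^{1/2}\Delta\|_2^2=O_P(p\lambda/N)$. By \eqref{eq:kkt} and the Cauchy--Schwarz inequality,
\[
|u^\top\beta^*|\le\frac{2N}{\lambda}\sqrt{\phi_K(s)}\,\big(\|R^{-1/2}\xi\|_2+2\|R^{1/2}\Delta\|_2\big)=O_P\Big(\sqrt{pN\phi_K(s)/\lambda}\Big).
\]
This tends to zero if $(1-\zeta)\nu<\kappa(\chi)$. But $\|\Delta\|_1\le1/10$ would imply $u^\top\beta^*\ge\frac12\|\hat\beta\|_1-2\|\Delta\|_1\ge\frac14$. Hence $\mathbb P_{\beta^*}(\|\Delta\|_1\le1/10)\to0$.
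\end{proof}

\begin{remark}[The largest usable level]
Let $H\ne1/2$ and $s=p$. If $K\sim c\log N/\log\log N$, then $\nu=1/c$. The Lasso with $\lambda=1$ is therefore consistent for $c<1/\kappa$, and no estimator is consistent for $c>1/\kappa$. For $\lambda=\sqrt N$ or $\lambda=\sqrt{N\log p}$ the threshold is $c=1/(2\kappa)$.
\end{remark}

\begin{remark}[The regime $p\gg N$]
Let $H\neq1/2$ and $s=p^a$ with $0<a\le1$. Then consistency on $\mathcal B(s)$ is impossible if $N$ is bounded by any fixed power of $p$. For $H<1/2$ and $N\le p^A$, Theorem \ref{thm:rough}(b) and the proof of part (a) exclude it already when $s$ is a suitable power of $\log p$. These obstructions concern the coefficients and not prediction. By \eqref{eq:conc} and the proof of (b), least squares has squared prediction error $O_P(p/N)$ as soon as $N/(9^Kp^2)\to\infty$.
\end{remark}

\section{Conclusion}

For $1/4<H<1$ and fixed dimension, we have found the factorial rate at which the standardized signature features of fBm become collinear, at every sparsity that is a positive power of the number of features. This rate gives the sample size exponent for estimating signature coefficients. A lightly penalized Lasso attains it for $H<1/2$, and for $H>1/2$ when the model is not too sparse.

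Some questions remain open. For $H<1/2$ and $s=e^{o(K)}$ we do not have matching bounds on $\phi_K(s)$. For $H>1/2$ and $\kappa(\chi)<\kappa$, the optimal exponent is known, but that of the Lasso is only bracketed. We also do not treat $H\le1/4$ or the error caused by observing the paths on a grid.

\newpage
\section{Appendix: Proofs}

\subsection{Notations}

We put $D=d+1$ and $\gamma=\max(H,1/2)$. The constant $C\ge1$ may change from line to line. It depends on $H$, $d$ and on auxiliary parameters that are fixed before $K\to\infty$, but never on $K$, $L$ or $\ell$. We often use $K^k/k!\le e^K$.

Products of tensor series are written by juxtaposition, and $y^w$ is the coefficient of $e_w$ in $y$. Thus $\ip{\ell}{y}=\sum\ell_wy^w$. We put $G_\tau=\exp(\tau e_0)$. We say that $\ell$ has degree at most $K$ if its words have length at most $K$.

\textbf{Rough paths.}
Let $1/4<\alpha<H$, and let $x$ be a geometric $\alpha$-H\"older rough path in $\R^d$, with homogeneous norm $\|x\|$. Write $X_{s,t}$ for its time-augmented signature on $[s,t]\subset[0,1]$. Chen's identity reads $X_{s,t}X_{t,u}=X_{s,u}$. Lyons' extension theorem \cite{Lyons}, applied after rescaling time and space, gives
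\begin{equation}\label{eq:lyons}
|X^w_{s,t}|\le\frac{C^{|w|}}{\Gamma(1+\alpha|w|)}\,(t-s)^{z(w)}\big(\|x\|(t-s)^\alpha\big)^{m(w)} .
\end{equation}
The same bound holds for $X_{s,t}^{-1}$, whose coordinates are those of the reversed words, up to sign.

We use the following facts from \cite[Chapters 9 and 15]{FV}. Translation of $x$ by a Lipschitz path is continuous. The process $B$ lifts to such a rough path, and $\|B\|$ has Gaussian tails. The signatures of its piecewise linear interpolations converge in every $L^q$. In particular, $S_w$ lies in the Wiener chaoses of order at most $m(w)$. Shifting $B$ by a Lipschitz Cameron--Martin path translates its lift, almost surely.

\textbf{Gaussian estimates.}
Let $\CM$ be the Cameron--Martin space of $B$, and let $\nabla$ be the Malliavin derivative \cite{Nua}. Suppose $F=\sum_{q\le K}F_q$, with $F_q$ in the $q$th chaos. Then $\|F\|_{L^4}\le3^{K/2}\|F\|_{L^2}$, and for $h\in\CM$,
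\[
\E\|\nabla^kF\|^2=\sum_{q\ge k}\frac{q!}{(q-k)!}\,\E F_q^2,\qquad F(\cdot+h)=\sum_k\frac{\nabla^kF[h,\dots,h]}{k!}.
\]
Consequently,
\begin{equation}\label{eq:gauss}
\E\sum_k\frac{\|\nabla^kF\|^2}{k!}\le2^K\E F^2,\qquad \|F(\cdot+h)\|_{L^2}\le e^{\sqrt K\|h\|_\CM}\|F\|_{L^2}.
\end{equation}
For step functions $f$ we have the spectral formula
\begin{equation}\label{eq:spec}
\operatorname{Var}\int f\,dB=c_H\int_\R|\xi|^{1-2H}|\hat f(\xi)|^2d\xi .
\end{equation}
By duality, if $\psi\in L^2$ is supported in $[0,1]$ and $h(t)=\int_0^t\psi$, then
\begin{equation}\label{eq:cm}
\|h\|_\CM^2\le C\int_\R|\xi|^{2H-1}|\hat\psi(\xi)|^2d\xi .
\end{equation}
In particular, $t\mapsto v\min(t,T)$ has norm at most $C|v|$, uniformly in $T\in[0,1]$.

\textbf{Non-redundant coordinates.}
Let $E_T$ be the space of tensor series $y$ with $\ip{0\shuffle w}{y}=Ty^w$ for all $w$. It is the eigenspace, for the eigenvalue $T$, of the derivation that sends $e_0$ to $1$ and $e_1,\dots,e_d$ to $0$. Hence $E_TE_{T'}\subset E_{T+T'}$. We have $e_1,\dots,e_d\in E_0$, $G_T\in E_T$ and $X_{s,t}^{\pm1}\in E_{\pm(t-s)}$.

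For a letter $i\ne0$ and a word $v$ there is the shuffle identity
\[
vi0^k=\sum_{j=0}^k(-1)^j\big((v\shuffle0^j)i\big)\shuffle0^{k-j}.
\]
It is the binomial expansion of the last $k$ integrations. For $y\in E_T$ we also have $\ip{w\shuffle0^k}{y}=T^ky^w/k!$. Together these give
\begin{equation}\label{eq:reduce}
|y^w|\le C^{|w|}\max_{v\in\W_{|w|}}|y^v|\qquad(y\in E_T,\ |T|\le1).
\end{equation}
In particular, the coordinates in $\W_L$ determine $y$ up to level $L$.

For $u=0^{a_1}i_1\cdots0^{a_m}i_m\in\W$, with all $i_k\neq0$, define
\[
\bb_u=\partial_\tau^a\big|_{\tau=0}\ G_{\tau_1}e_{i_1}\cdots G_{\tau_m}e_{i_m}G_{1-\tau_1-\dots-\tau_m}\ \in E_1 .
\]
Then $\bb_u^v=\delta_{uv}$ for $v\in\W$, and $\bb_u$ vanishes below level $|u|$. Every $y\in E_1$ therefore equals $\sum_{u\in\W}y^u\bb_u$.

\textbf{Kernels.}
For $I=(i_1,\dots,i_m)\in\{1,\dots,d\}^m$ with $m\ge0$, the kernel of $\ell$ is the polynomial
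\[
P_I(\tau_0,\dots,\tau_m)=\ip{\ell}{G_{\tau_0}e_{i_1}G_{\tau_1}\cdots e_{i_m}G_{\tau_m}}.
\]
If $\ell$ has degree at most $K$, then $P_I$ has degree at most $K-m$, and it vanishes for $m>K$. We write $\|P\|$ for the maximum of $|P|$ on the simplex $\{\tau\ge0,\ \sum\tau_j=1\}$.

\textbf{Probes.}
Fix a smooth probability density with compact support in $(0,1)$. Let $\psi_J$ be its affine copy on an interval $J$, again with integral one. Take letters $i_1,\dots,i_k\ne0$ and non-overlapping intervals $J_1,\dots,J_k\subset[s,t]$, listed from left to right. The associated \emph{probe} of $x$ on $[s,t]$ is
\[
\pi=\int X_{s,t_1}e_{i_1}X_{t_1,t_2}\cdots e_{i_k}X_{t_k,t}\prod_{r=1}^k\psi_{J_r}(t_r)\,dt_r\ \in E_{t-s}.
\]
We call $k$ its \emph{order} and the $|J_r|$ its \emph{widths}. The probe of order $0$ is $X_{s,t}$. A probe of order $k$ vanishes below level $k$. A product of probes on adjacent intervals is a probe. The \emph{mass} of a linear combination of probes is the sum of the absolute values of its coefficients.

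Let $h_r(t)=e_{i_r}\int_0^t\psi_{J_r}$. Then $\pi$ is the mixed derivative of the signature at $x$ in the directions $h_1,\dots,h_k$. For smooth $x$ this is Duhamel's formula, and it extends to all $x$ by continuity. Summing over the positions of the inserted letters and using \eqref{eq:lyons}, we get
\begin{equation}\label{eq:probe}
|\pi^w|\le C^{|w|}\qquad\text{whenever }\|x\|\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:coef}}

The $L^2$ norm of $\ip{\ell}{S}$ controls its derivatives at a typical path, that is, the values of $\ell$ on probes. We must therefore combine probes so that the underlying rough path cancels. We first do this on one interval, at a crude cost $L^{CL}$ for level $L$. We then apply the result in about $K^{1+\eta}$ small cells. A weighted maximum argument shows that the total crude cost is only $C^K$.

\begin{lemma}\label{lem:poly}
Let $K\ge1$ and $0\le m\le K$, and let $P$ be a polynomial in $\tau_0,\dots,\tau_m$.
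\begin{enumerate}
\item[(i)] If $P$ is homogeneous of degree $q$, then $|\partial^aP|\le(2q)^q\|P\|$ for $|a|=q$.
\item[(ii)] If $\deg P\le K$, every derivative of order $r$ along differences of coordinate vectors is at most $(4e)^KK^r\|P\|$ in absolute value on the simplex.
\item[(iii)] If $\deg P\le K-m$, then $\|P\|\le16^K\max|P(\tau)|$. The maximum is over the points of the simplex whose coordinates are positive multiples of $1/(2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The constant $\partial^aP$ equals the mixed forward difference quotient at $0$ with step $1/q$. This quotient has total weight $(2q)^q$. It uses only points with $\sum\tau_j\le1$, where $|P|\le\|P\|$.

(ii) Multiply the homogeneous parts of $P$ by powers of $\sum\tau_j$ to make it homogeneous of degree $K$. This does not change the derivatives in question. By (i) and Taylor's formula, a partial derivative of order $r\le K$ is at most $(2K)^K\|P\|/(K-r)!\le(2e)^KK^r\|P\|$ on the simplex. Expanding the differences costs a factor $2^r$.

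(iii) Put $y_j=2K\tau_j-1\ge-1$, so that $\sum y_j=q:=2K-m-1\ge\deg P$. Lagrange interpolation on the integer points $b\ge0$ with $|b|=q$ gives
\[
P(\tau)=\sum_{|b|=q}P\Big(\frac{b_0+1}{2K},\dots,\frac{b_m+1}{2K}\Big)\prod_j\binom{y_j}{b_j}.
\]
We have $|\binom yb|\le1$ for $-1\le y\le0$. Pascal's rule then gives $|\binom yb|\le2^{y+1}$ for all $y\ge-1$. So each product is at most $4^K$ in absolute value, and there are at most $4^K$ terms.
\end{proof}

\begin{lemma}[Small paths]\label{lem:small}
There is an integer $A=A(\alpha,d)$ with the following property. Let $L\ge2$, $\|x\|\le L^{-A}$ and $u\in\W_L$. Then some combination $\Pi$ of probes of $x$ on $[0,1]$ satisfies $\Pi^v=\delta_{uv}$ for all $v\in\W_L$. Its probes have order at most $L$ and widths $L^{-A}$, and its mass is at most $L^{AL}$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $L^A$ equal intervals. Let $\mathcal P$ be the finite set of probes of order at most $L$ built on them. We claim that every $\ell$ of degree at most $L$ satisfies
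\begin{equation}\label{eq:claim}
\Lambda:=\max_I\|P_I\|\le2\max_{\pi\in\mathcal P}|\ip{\ell}{\pi}| .
\end{equation}
Both sides depend only on the restriction of $\ell$ to $E_1$. We may thus replace each word $w$ by $(L-|w|)!\,w\shuffle0^{L-|w|}$, which makes every $P_I$ homogeneous.

Suppose a homogeneous polynomial of degree at most $L$ is bounded by $1$ on the simplex. It is then bounded by $e$ on every segment of length $1/L$ that starts in the simplex and runs in a positive coordinate direction. By Markov's inequality for polynomials, its partial derivatives are bounded by $6L^3$ on the simplex. They are again homogeneous, so we can iterate. Inserting a factor $e_0$ amounts to taking a partial derivative. Hence, for every word $w$ of any length $k$,
\begin{equation}\label{eq:markov}
|\ip{\ell}{G_{\tau_0}e_{w_1}G_{\tau_1}\cdots e_{w_k}G_{\tau_k}}|\le\Lambda(6L^3)^{z(w)}\qquad\Big(\tau\ge0,\ \sum\tau_j=1\Big).
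\end{equation}

Let $m\le L$ and $0\le t_1\le\dots\le t_m\le1$, and let $\tau(t)$ be the vector of the $m+1$ gaps. Refine these points to a partition into at most $CL^3$ intervals of length at most $cL^{-3}$, where $c$ is a small constant. On each such interval $[a,b]$, the bound \eqref{eq:lyons} gives
\[
X_{a,b}=G_{b-a}+\sum_{m(w)\ge1}X^w_{a,b}e_w,\qquad\sum_{m(w)\ge1}|X^w_{a,b}|(6L^3)^{z(w)}\le C\|x\| .
\]
Multiply these expansions and use \eqref{eq:markov}. For large $A$ we obtain
\[
\big|\ip{\ell}{X_{0,t_1}e_{i_1}\cdots e_{i_m}X_{t_m,1}}-P_I(\tau(t))\big|\le\Lambda\big((1+C\|x\|)^{CL^3}-1\big)\le\Lambda/4 .
\]
Choose $I$ and $t^*$ with $|P_I(\tau(t^*))|=\Lambda$. Let $J_r$ be the interval of our grid with index $r+\lfloor t_r^*(L^A-m)\rfloor$. These intervals are distinct and ordered, and all points of $J_r$ lie within $(L+1)L^{-A}$ of $t_r^*$. By the derivative bound, $|P_I(\tau(t))-P_I(\tau(t^*))|\le\Lambda/4$ for $t\in J_1\times\dots\times J_m$, if $A$ is large. Averaging over $t$ proves \eqref{eq:claim}.

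Now let $\ell$ be supported on $\W_L$. Lemma \ref{lem:poly}(ii) and \eqref{eq:claim} give
\[
|\ell_u|=|\ip{\ell}{\bb_u}|\le(4eL)^L\Lambda\le L^{AL}\max_{\pi\in\mathcal P}|\ip{\ell}{\pi}| .
\]
By the Hahn--Banach theorem, the functional $\ell\mapsto\ell_u$ is a combination of the functionals $\ip{\cdot}{\pi}$, $\pi\in\mathcal P$, of mass at most $L^{AL}$.
\end{proof}

The next lemma removes the smallness assumption. It also bounds the coordinates above level $L$ independently of the mass, which is essential later.

\begin{lemma}[One cell]\label{lem:cell}
Let $\|x\|\le1$, $L\ge2$ and $u\in\W_L$. There is a combination $\Pi$ of probes of $x$ on $[0,1]$ such that
\[
\Pi^v=\delta_{uv}\quad(v\in\W_L),\qquad|\Pi^v|\le C^{|v|}\quad(\text{all }v).
\]
Its probes have order at most $16L$ and widths at least $L^{-C}$, and its mass is at most $L^{CL}$.
\end{lemma}

\begin{proof}
Let $t_0=L^{-A'}$, where $A'$ is a large constant, and put $y=\bb_uX_{t_0,1}^{-1}\in E_{t_0}$. By \eqref{eq:lyons} and \eqref{eq:reduce}, $|y^w|\le C^{|w|}$. We shall reproduce $y$ up to level $L$ by probes on $[0,t_0]$.

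The rough path $\tilde x(t)=t_0^{-\alpha/2}x(t_0t)$ has norm at most $t_0^{\alpha/2}\le(16L)^{-A}$. Let $\Theta$ be the automorphism with $\Theta e_0=t_0e_0$ and $\Theta e_i=t_0^{\alpha/2}e_i$ for $i\neq0$. It multiplies the $w$-coordinate by a number between $t_0^{|w|}$ and $t_0^{|w|/8}$. It maps a probe of $\tilde x$ of order $k$ to $t_0^{\alpha k/2}$ times a probe of $x$ on $[0,t_0]$.

Lemma \ref{lem:small}, at level $16L$, provides a combination $\tilde\Pi$ of probes of $\tilde x$ with
\[
(\Theta\tilde\Pi)^w=y^w\quad(w\in\W_L),\qquad(\Theta\tilde\Pi)^w=0\quad(w\in\W_{16L}\setminus\W_L).
\]
Its mass is at most $(L^{C_1}/t_0)^L$, where $C_1$ does not depend on $A'$. For $|w|>16L$ and $A'$ large, \eqref{eq:probe} gives
\[
|(\Theta\tilde\Pi)^w|\le t_0^{|w|/8}C^{|w|}(L^{C_1}/t_0)^{|w|/16}\le1 .
\]
Since $\Theta\tilde\Pi\in E_{t_0}$, it follows from \eqref{eq:reduce} that $\Theta\tilde\Pi$ agrees with $y$ up to level $L$, and that $|(\Theta\tilde\Pi)^w|\le C^{|w|}$ for all $w$. Now take $\Pi=(\Theta\tilde\Pi)X_{t_0,1}$.
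\end{proof}

For the rest of this subsection, fix $0<\eta<\min(H-1/4,\,1/2)$ and put
\[
\alpha=H-\eta,\qquad\rho=2\lceil K^\eta\rceil,\qquad n=\rho K .
\]
A probe is \emph{admissible} if all its widths are at most $1/n$. For such a probe and $M\ge1$, put
\[
\cost_M(\pi)=\prod_{r=1}^kMn^\gamma(n|J_r|)^{-3/2}.
\]

\begin{proposition}[Recovery from one rough path]\label{prop:det}
Fix $M\ge1$ and let $K$ be sufficiently large. Let $\ell$ have degree at most $K$, and let $\|x\|\le M$. Suppose that $|\ip{\ell}{\pi}|\le\Xi\cost_M(\pi)$ for every admissible probe $\pi$ of $x$ on $[0,1]$. Then, for every $I$ of length $m$,
\[
\|P_I\|\le C^KK^{Hm+(\gamma-H+4\eta)K}\,\Xi .
\]
\end{proposition}

\begin{proof}
Divide $[0,1]$ into $n$ equal cells and put $\theta=Mn^{-\alpha}$. The rescaled pieces $x_j(t)=\theta^{-1}x((j-1+t)/n)$ have norm at most $1$. Let $\Theta$ be the automorphism with $\Theta e_0=e_0/n$ and $\Theta e_i=\theta e_i$ for $i\ne0$. For $\mathbf v=(v_1,\dots,v_n)\in\W^n$ and $v\in\W$, define
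\[
c(\mathbf v)=\ip{\ell}{\Theta\bb_{v_1}\cdots\Theta\bb_{v_n}},\qquad\omega(v)=\rho^{|v|}|v|^{-\eta|v|/2},\qquad\omega(\emptyset)=1 .
\]
Note that $c(\mathbf v)=0$ if $\sum|v_j|>K$. Let $\mathbf u$ maximize $|c(\mathbf v)|\prod_j\omega(v_j)$, and call the maximum $\mathfrak M$.

\emph{Step 1: the maximum controls the kernels.}
Let $\tau$ be one of the points in Lemma \ref{lem:poly}(iii). The times $t_k=\tau_0+\dots+\tau_{k-1}$, $1\le k\le m$, are left endpoints of distinct cells. Put the one-letter word $i_k$ in the cell that starts at $t_k$, and the empty word in all other cells. Since $\bb_i=e_iG_1$ and $\bb_\emptyset=G_1$, this choice gives $c(\mathbf v)=\theta^mP_I(\tau)$. Hence
\begin{equation}\label{eq:step1}
(\rho\theta)^m\|P_I\|\le16^K\mathfrak M\qquad\text{for every }I .
\end{equation}
We may therefore assume $\mathfrak M>0$.

\emph{Step 2: the maximizer has few long words.}
Let $u_1\cdots u_n$ contain $z$ zeros, and let $I$ be the sequence of its $m$ other letters. Then $c(\mathbf u)$ is $\theta^mn^{-z}$ times a derivative of $P_I$ of order $z$, of the kind in Lemma \ref{lem:poly}(ii). So $|c(\mathbf u)|\le C^K\theta^m\rho^{-z}\|P_I\|$. Together with \eqref{eq:step1}, this gives $\mathfrak M\le C^K\mathfrak M\prod_j|u_j|^{-\eta|u_j|/2}$. Therefore
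\begin{equation}\label{eq:step2}
\sum_j|u_j|\log|u_j|\le CK .
\end{equation}

\emph{Step 3: probes reproduce the maximizer.}
Put $L_j=\lceil12/\eta\rceil(|u_j|+1)$. Let $\Pi_j$ be given by Lemma \ref{lem:cell} for $x_j$, $L_j$ and $u_j$. Then
\[
\Pi_j=\bb_{u_j}+\sum_{v\in\W,\ |v|>L_j}\Pi_j^v\,\bb_v .
\]
For $|v|\le K$ we have $K^{\eta|v|/2}\le\omega(v)\le\rho^{|v|}$. So, for large $K$,
\[
\sum_{v\in\W_K,\ |v|>L_j}|\Pi_j^v|\frac{\omega(u_j)}{\omega(v)}\le\rho^{|u_j|}\sum_{k>L_j}(CK^{-\eta/2})^k\le K^{2\eta|u_j|-\eta L_j/4}\le K^{-3}.
\]
By maximality, $|c(\mathbf v)|\le|c(\mathbf u)|\prod_j\omega(u_j)/\omega(v_j)$. Expanding the product and using $n\le4K^2$, we find
\[
\big|\ip{\ell}{\Theta\Pi_1\cdots\Theta\Pi_n}-c(\mathbf u)\big|\le\big((1+K^{-3})^n-1\big)|c(\mathbf u)|\le\tfrac12|c(\mathbf u)| .
\]

\emph{Step 4: the cost.}
Expand $\Theta\Pi_1\cdots\Theta\Pi_n$ into probes of $x$. All of them are admissible, and only those of order at most $K$ contribute. Group them according to the set $\mathcal J$ of cells in which they have positive order, so that $|\mathcal J|\le K$.

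In a cell $j\notin\mathcal J$ the coefficient is $\Pi_j^\emptyset\in\{0,1\}$. In a cell $j\in\mathcal J$ the mass is at most $L_j^{CL_j}$, and there are at most $16L_j$ inserted letters. Each of these contributes a factor $\theta$ from $\Theta$, and a factor at most $Mn^\gamma L_j^C$ to the cost. Since $\theta Mn^\gamma=M^2n^{\gamma-\alpha}\ge1$, Step 3 gives
\[
|c(\mathbf u)|\le2\,\Xi\,(M^2n^{\gamma-\alpha})^K\sum_{|\mathcal J|\le K}\ \prod_{j\in\mathcal J}L_j^{CL_j}.
\]
We have $L_j\log L_j\le C(1+|u_j|\log|u_j|)$, so each product is at most $C^K$ by \eqref{eq:step2}. The number of sets $\mathcal J$ is at most $(en/K)^K=(e\rho)^K$. Thus
\[
\mathfrak M\le\rho^K|c(\mathbf u)|\le C^K\rho^{2K}n^{(\gamma-\alpha)K}\,\Xi\le C^KK^{(\gamma-H+4\eta)K}\,\Xi .
\]
Finally $\rho\theta\ge\rho^{1-\alpha}K^{-\alpha}\ge K^{-H}$, and \eqref{eq:step1} completes the proof.
\end{proof}

\begin{lemma}[A good realization]\label{lem:real}
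There is $M=M(H,d,\eta)$ with the following property. Let $\ell$ have degree at most $K$, and let $h\in\CM$ be Lipschitz. Then there is a rough path $x$ with $\|x\|\le M$ such that every admissible probe $\pi$ of $x+h$ on $[0,1]$ satisfies
\[
|\ip{\ell}{\pi}|\le2^{K/2+1}e^{\sqrt K\|h\|_\CM}\|\ip{\ell}{S}\|_{L^2}\cost_M(\pi).
\]
\end{lemma}

\begin{proof}
Let $F$ be the shift of $\ip{\ell}{S}$ by $h$. Almost surely, every probe of $B+h$ satisfies $\ip{\ell}{\pi}=\nabla^kF[h_1,\dots,h_k]$. Indeed, this holds simultaneously for all intervals with rational endpoints, and both sides are continuous in the endpoints.

Consider the Hilbert norm $|\psi|_n^2=\|\psi\|_{L^2}^2+n^{-2}\|\psi'\|_{L^2}^2$ on smooth functions supported in $[0,1]$. By \eqref{eq:cm}, the map $\psi\mapsto\int_0^\cdot\psi$ into $\CM$ has norm at most $Cn^{\gamma-1/2}$. For $H\ge1/2$ this follows from $|\xi|^{2H-1}\le n^{2H-1}(1+\xi^2/n^2)$. For $H<1/2$, use $|\hat\psi|\le\|\psi\|_{L^2}$ on $|\xi|\le1$ and Plancherel's theorem elsewhere.

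The functions $\psi_{J_r}e_{i_r}$ are orthogonal for this norm, and $|\psi_J|_n\le Cn^{1/2}(n|J|)^{-3/2}$ for $|J|\le1/n$. The symmetrized tensor product of $k$ orthogonal vectors has norm $(k!)^{-1/2}$ times the product of their norms. Since $\nabla^kF$ is symmetric, for large $M$ we get
\[
|\nabla^kF[h_1,\dots,h_k]|\le\frac{\|\nabla^kF\|}{\sqrt{k!}}\cost_M(\pi).
\]
By \eqref{eq:gauss}, the event $\sum_k\|\nabla^kF\|^2/k!\le2^{K+2}\E F^2$ has probability at least $3/4$. So does the event $\|B\|\le M$, for large $M$. Take a realization in both events and apply the second bound in \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coef}]
Put $Y=\ip{\ell}{S}$ and take $\eta<\varepsilon/8$.

(a) Apply Lemma \ref{lem:real} with $h=0$, and then Proposition \ref{prop:det}. For $w\in\W_K$, Lemma \ref{lem:poly}(ii) gives $|\ell_w|=|\ip{\ell}{\bb_w}|\le C^KK^{z(w)}\|P_I\|$, where $I$ lists the nonzero letters of $w$. Since $\gamma-H=(1/2-H)_+$, the claim follows. For all other words, $\ell_w=0$.

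(b) Let $T\in[1/3,2/3]$ and apply Lemma \ref{lem:real} with $h(t)=v\min(t,T)$. Here $\|h\|_\CM\le C\sqrt K$. Let $\pi$ and $\pi'$ be admissible probes of $x$ on $[0,T]$ and on $[T,1]$. Then $(U_v\pi)\pi'$ is a probe of $x+h$, so
\[
|\ip{\ell}{(U_v\pi)\pi'}|\le C^K\|Y\|_{L^2}\cost_M(\pi)\cost_M(\pi').
\]
By rescaling time and replacing $M$ by $6M$, Proposition \ref{prop:det} holds on any interval of length at least $1/3$. The gaps $\tau_j$ then sum to the length of that interval.

We first apply it on $[T,1]$ to the functional $y\mapsto\ip{\ell}{(U_v\pi)y}$, with $m=0$. No word of $\ell$ ends in $0$, so
\[
|\ip{\ell}{U_v\pi}|=|\ip{\ell}{(U_v\pi)G_{1-T}}|\le C^KK^{4\eta K}\|Y\|_{L^2}\cost_M(\pi).
\]
We next apply it on $[0,T]$ to the functional $y\mapsto\ip{\ell}{U_vy}$. Its kernels $Q_I$ satisfy
\[
|Q_I(\tau)|\le C^KK^{Hm+8\eta K}\|Y\|_{L^2}\qquad\Big(\tau\ge0,\ \tfrac13\le\sum\tau_j\le\tfrac23\Big).
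\]
The coefficients of a polynomial in one variable of degree at most $K$ are at most $C^K$ times its maximum on $[1/3,2/3]$. Applied to $T\mapsto Q_I(T\tau)$, this shows that each homogeneous part of $Q_I$ obeys the same bound on the simplex, with a larger $C$. For $w=0^{a_0}i_10^{a_1}\cdots i_m0^{a_m}$ we have $\ip{\ell}{U_ve_w}=\partial^aQ_I(0)$. Lemma \ref{lem:poly}(i), with $q=z(w)$, completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}

From now on $X_{s,t}$ denotes the time-augmented signature of $B$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $0\le t_0<\dots<t_q\le1$ and $Y_k=\ip{\ell_k}{X_{t_{k-1},t_k}}$. Assume either that $H<1/2$, or that $H>1/2$ and each $\ell_k$ is invariant under all the maps $U_v$. Then
\[
\Big\|\prod_kY_k\Big\|_{L^2}\le\prod_k\|Y_k\|_{L^4}.
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1]{CDP}. Let $(\mathbf G_1,\dots,\mathbf G_q)$ be a centered Gaussian vector whose covariance matrix is at most twice its block diagonal part. Then $\E\prod F_k(\mathbf G_k)\le\prod(\E F_k(\mathbf G_k)^2)^{1/2}$ for all measurable $F_k\ge0$.

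It suffices to treat piecewise linear interpolations on grids that contain the $t_k$. Then $Y_k$ is a function of finitely many variables $\int f\,dB$, where $f$ is a step function supported in $[t_{k-1},t_k]$. In the second case $Y_k$ depends only on the path minus its chord, so we may take $\int f=0$. The primitive of $f$ is then supported in the same interval.

For $0<a<1$, put
\[
[f]_a^2=\iint_{\R^2}\frac{|f(s)-f(t)|^2}{|s-t|^{1+2a}}\,ds\,dt=c_a\int_\R|\xi|^{2a}|\hat f(\xi)|^2d\xi .
\]
By \eqref{eq:spec}, $\operatorname{Var}\int f\,dB$ is a constant multiple of $[f]^2_{1/2-H}$ in the first case, and of $[\int_0^\cdot f]^2_{3/2-H}$ in the second. If functions $f_k$ have non-overlapping supports, then for almost every $(s,t)$ at most two of the differences $f_k(s)-f_k(t)$ are nonzero. Hence $[\sum f_k]_a^2\le2\sum[f_k]_a^2$. This is the required covariance bound, and we take $F_k=Y_k^2$.
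\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Write $z=z(w)$ and $m=m(w)$.

\emph{Lower bound.} For Lipschitz $h\in\CM$, let $S_w(h)$ be the corresponding signature component of the path $(t,h(t))$. Then $\nabla^mS_w[h,\dots,h]=m!\,S_w(h)$ and $\E\|\nabla^mS_w\|^2\le m!\,\sigma_w^2$. Hence
\begin{equation}\label{eq:top}
\sigma_w\ge\sqrt{m!}\;|S_w(h)|\;\|h\|_\CM^{-m}.
\end{equation}
For $h(t)=(t,\dots,t)$ we have $S_w(h)=1/|w|!\ge K^{-z-m}$, which gives the claim.

\emph{Upper bound for $H\ge1/2$.} We use Wick's formula, as in \cite{BC,MIL}. Take a piecewise linear interpolation and integrate out the time letters. This writes $S_w$ as an $m$-fold iterated integral against a kernel with values in $[0,1/z!]$. All covariances of increments are nonnegative. So the second moment can only increase if we replace the kernel by $1/z!$ and all $m$ letters by $1$. In the limit,
\[
\sigma_w^2\le\frac{\E(B^1_1)^{2m}}{(z!\,m!)^2}\le\frac{2^m}{(z!)^2\,m!}\le C^KK^{-2z-m}.
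\]

\emph{Upper bound for $H<1/2$.} Put $a_k=\max_{|v|=k}\sigma_v$. By \eqref{eq:lyons} and the Gaussian tails of $\|B\|$, we have $a_k\le C^kk^{(1/2-\alpha)k}$. Chen's identity on $K$ equal cells writes $S_w$ as a sum of at most $4^K$ products. Lemma \ref{lem:dec}, hypercontractivity, self-similarity and stationarity of increments give
\begin{equation}\label{eq:boot}
\sigma_w\le C^KK^{-z-Hm}\max_{k_1+\dots+k_K\le K}\ \prod_ja_{k_j}.
\end{equation}
Taking $|w|=K$, we get $a_K\le C^KK^{(1/2-\alpha-H)K}\le C^K$, because $\alpha+H>1/2$. Inserting this improved bound into \eqref{eq:boot} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

For integers $b\ge0$, put $\mathsf u_b=\sum_{i=0}^d(i+1)^be_i$. The vectors $\mathsf u_0,\dots,\mathsf u_d$ form a basis of $\R^D$, and each lies in $e_0+\R^d$.

\begin{lemma}[Sparse tensors]\label{lem:rank}
For every $\varepsilon>0$ there is $c=c(\varepsilon,d)>0$ with the following property. Let $f\ne0$ be a $k$-linear form on $\R^D$ with at most $s$ nonzero coordinates $f_w$. Then some $a\in\{0,\dots,d\}^k$ satisfies
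\[
|f(\mathsf u_{a_1},\dots,\mathsf u_{a_k})|\ge c^k\max_w|f_w|,\qquad\prod_{i=1}^k(a_i+1)\le s\,e^{\varepsilon k}.
\]
\end{lemma}

\begin{proof}
For a vector $b$ of nonnegative integers, put
\begin{equation}\label{eq:F}
F_b=f(\mathsf u_{b_1},\dots,\mathsf u_{b_k})=\sum_wf_w\prod_i(w_i+1)^{b_i}.
\end{equation}
Let $\Lambda\ge1$ be large. In this proof $C$ depends only on $d$. Choose $a$ to maximize $|F_b|\Lambda^{\sum_i(D-b_i)^2}$ over $b\in\{0,\dots,d\}^k$. Since $\mathsf u_0,\dots,\mathsf u_d$ is a basis, $|F_a|\ge(C\Lambda^{D^2})^{-k}\max|f_w|$. Define
\[
\tilde F_b=\frac{F_b}{F_a}\,\Lambda^{-2\sum_i(D-a_i)(b_i-a_i)}.
\]
Maximality says that $|\tilde F_b|\le\Lambda^{-\sum_i(b_i-a_i)^2}$ on $\{0,\dots,d\}^k$.

Now let $b\in\{0,\dots,2d\}^k$. In each coordinate with $b_i>d$, expand $\mathsf u_{b_i}$ in the basis $\mathsf u_0,\dots,\mathsf u_d$. In such a coordinate, the factor $\Lambda^{-2(D-a_i)(b_i-a_i)}$ is at most $\Lambda^{-2}$ times its value at any index in $\{0,\dots,d\}$. Therefore
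\[
|\tilde F_b|\le(C/\Lambda)^{\#\{i:\,b_i\ne a_i\}}\qquad(b\in\{0,\dots,2d\}^k).
\]

Consider the matrix $(\tilde F_{a+b-b'})$, indexed by $0\le b,b'\le a$. By \eqref{eq:F} it is a sum of at most $s$ matrices of rank one. Its diagonal entries equal $1$, so its trace is $\prod(a_i+1)$. Its absolute row sums, and hence the moduli of its eigenvalues, are at most $(1+dC/\Lambda)^k$. The trace is therefore at most $s(1+dC/\Lambda)^k$. It remains to take $\Lambda\ge dC/\varepsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\varepsilon>0$. Let $\beta\in\mathcal B(s)$ be a unit vector. Put $\ell_w=\beta_w/\sigma_w$ and $Y=\ip{\ell}{S}$, so that $\E Y^2=\beta^\top R_K\beta$. Let $k$ be the length of a word with $|\beta_w|\ge p^{-1/2}$. Define a $k$-linear form by
\[
f_w=\ell_wK^{-z(w)-m(w)/2}\qquad(|w|=k).
\]
By Lemma \ref{lem:mom}, $\max|f_w|\ge C^{-K}$. Take $a$ from Lemma \ref{lem:rank}. Let $\mathsf u$ be a most frequent vector among $\mathsf u_{a_1},\dots,\mathsf u_{a_k}$, and suppose it occurs $k-q$ times. If $k=0$, take $\mathsf u=\mathsf u_0$ and $q=0$.

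Expand the other $q$ arguments in the basis $\mathsf u,e_1,\dots,e_d$. One of the resulting values of $f$ has modulus at least $C^{-K}$. It has $m\le q$ arguments among $e_1,\dots,e_d$, and its remaining $k-m$ arguments equal $\mathsf u$. With $v=\sqrt K(\mathsf u-e_0)$, this value is
\[
K^{-(k-m)-m/2}\ip{\ell}{U_ve_w}
\]
for a word $w$ with $m(w)=m$ and $z(w)=k-m$. Theorem \ref{thm:coef}(b) now yields
\begin{equation}\label{eq:lowq}
\|Y\|_{L^2}\ge C^{-K}K^{-(H-1/2)q-\varepsilon K}.
\end{equation}

It remains to bound $q$. Each value occurs at most $k-q$ times in $a$. This gives $q\le Kd/D$. For $2\le j\le D$ it also gives
\[
\log s+\varepsilon K\ge\sum_i\log(a_i+1)\ge k\log j-(k-q)\sum_{r=1}^{j}\log\frac jr\ge q\log\frac{j^j}{j!}-K\log\frac{j^{j-1}}{j!}.
\]
The affine function
\[
t\longmapsto\frac{t+\log(j^{j-1}/j!)}{\log(j^j/j!)}
\]
passes through the points of \eqref{eq:nodes} with indices $j-1$ and $j$. At every $t\ge0$, the function $g$ agrees with one of these affine functions or with $d/D$. Hence $q/K\le g(K^{-1}\log s+\varepsilon)$. Insert this in \eqref{eq:lowq}, let $K\to\infty$, and then let $\varepsilon\to0$.
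\end{proof}

\begin{proof}[Proof of the upper bound]
We always have $\phi_K(s)\le1$. This settles the cases $H=1/2$ and $\chi=0$, so assume $H>1/2$ and $\chi>0$.

For $1\le j\le D$, let $\mathsf A_j$ be the alternating sum of the $j!$ rearrangements of the word $01\cdots(j-1)$. As a multilinear form, it is the determinant in the coordinates $0,\dots,j-1$. The map $U_v$ adds multiples of row $0$ to the other rows, so it leaves $\mathsf A_j$ invariant.

Fix sizes $j_1,\dots,j_r$ with sum $b$, and let $\mathsf A$ be the concatenation $\mathsf A_{j_1}\cdots\mathsf A_{j_r}$. Put
\[
q=\Big\lfloor\frac{K-1}{b+1}\Big\rfloor,\qquad\ell=(\mathsf A0)^q1 .
\]
Then $\ell$ consists of $(\prod_ij_i!)^q$ words of $\W_K$, with coefficients $\pm1$. Each has $z=q(r+1)$ zeros and $m=q(b-r)+1$ other letters. Fix the times of the $q$ separating zeros and put $t_0=0$. For smooth paths, and hence by continuity for $B$,
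\[
\ip{\ell}{S}=\int_{0<t_1<\dots<t_q<1}(B^1_1-B^1_{t_q})\prod_{k=1}^q\ip{\mathsf A}{X_{t_{k-1},t_k}}\,dt .
\]
By Lemma \ref{lem:dec}, scaling and the arithmetic--geometric mean inequality, the product over $k$ has $L^2$ norm at most
\[
C^q\prod_k(t_k-t_{k-1})^{r+H(b-r)}\le C^qq^{-q(r+H(b-r))}.
\]
By H\"older's inequality and hypercontractivity, the remaining increment costs a factor $C^K$. The domain has volume $1/q!$, and $q\ge K/C$. Hence $\|\ip{\ell}{S}\|_{L^2}\le C^KK^{-z-Hm}$.

By Lemma \ref{lem:mom}, the vector $(\sigma_w\ell_w)_w$ has norm at least $C^{-K}K^{-z-m/2}$. Therefore
\[
\phi_K(s)\le C^KK^{-(2H-1)m}\qquad\text{if }\log s\ge q\sum_i\log j_i!\,.
\]
As $K\to\infty$,
\[
\Big(\frac qK\sum_i\log j_i!,\ \frac mK\Big)\longrightarrow\sum_i\frac{j_i}{b+1}\Big(\frac{\log j_i!}{j_i},\ 1-\frac1{j_i}\Big).
\]
Long lists of sizes approximate any convex combination of the points \eqref{eq:nodes}. We can thus make the first coordinate of the limit smaller than $\chi$, and the second arbitrarily close to $g(\chi)$.
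\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}}

\begin{lemma}\label{lem:osc}
Let $1/4<H<1/2$. Let $r\ge1$ be odd and $b\ge2$ be even. Put $m=b(r+1)$, and assume that $m+r\le K$ and $s\ge\binom Kr$. Then
\[
\phi_K(s)\le C^K(r+1)^{-(1-2H)m},
\]
where $C$ depends only on $H$.
\end{lemma}

\begin{proof}
Take $\ell=(1^{m-1}\shuffle0^r)1$. It consists of at most $\binom Kr$ words of $\W_K$, each with coefficient one. The shuffle identity and integration by parts give
\[
\ip{\ell}{S}=\frac1{r!\,m!}\Big((B^1_1)^m-r\int_0^1t^{r-1}(B^1_t)^m\,dt\Big),\qquad\text{so}\qquad\|\ip{\ell}{S}\|_{L^2}\le\frac{2^{1+m/2}}{r!\sqrt{m!}} .
\]

One of the words of $\ell$ is $w=(1^b0)^r1^b$. We bound $\sigma_w$ from below by \eqref{eq:top}. Use the path whose first coordinate is $h(t)=\sin^2(\pi(r+1)t/2)$ and whose other coordinates are zero. Since $h$ vanishes at $0$ and $1$, \eqref{eq:cm} and H\"older's inequality give
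\[
\|h\|_\CM^2\le C\|h\|_{L^2}^{1-2H}\|h'\|_{L^2}^{1+2H}\le C(r+1)^{1+2H}.
\]
With $t_0=0$ and $t_{r+1}=1$,
\[
S_w(h)=\int_{0<t_1<\dots<t_r<1}\ \prod_{k=0}^r\frac{(h(t_{k+1})-h(t_k))^b}{b!}\,dt .
\]
The integrand is nonnegative because $b$ is even. If $|(r+1)t_k-k|\le1/10$ for all $k$, then every increment has modulus at least $1/2$. Thus $S_w(h)\ge(5(r+1))^{-r}(2b)^{-m}$. Since $b=m/(r+1)$, \eqref{eq:top} gives
\[
\sigma_w\ge C^{-K}\,\frac{(r+1)^{(1/2-H)m}}{r!\sqrt{m!}} .
\]
The claim follows from $\phi_K(s)\le\|\ip{\ell}{S}\|_{L^2}^2/\sigma_w^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
(a) Let $\beta\in\R^p$ be any unit vector, and put $\ell_w=\beta_w/\sigma_w$. Theorem \ref{thm:coef}(a) and Lemma \ref{lem:mom} give
\[
p^{-1/2}\le\max_w\sigma_w|\ell_w|\le C^KK^{(1/2-H+\varepsilon)K}(\beta^\top R_K\beta)^{1/2}.
\]
As $\varepsilon$ is arbitrary, $\phi_K(s)\ge\phi_K(p)\ge(K!)^{-(1-2H)+o(1)}$.

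For the converse, fix an even $b$. Let $r$ be the largest odd integer with $b(r+1)+r\le K$. Then $r/K\to1/(b+1)$ and $m/K\to b/(b+1)$. If $b$ is large enough,
\[
\limsup_{K\to\infty}\frac1K\log\binom Kr\le\frac{1+\log(b+1)}{b+1}<\chi .
\]
Lemma \ref{lem:osc} then gives $\phi_K(s)\le(K!)^{-(1-2H)b/(b+1)+o(1)}$. Now let $b\to\infty$.

(b) Fix an odd $r$, and let $b$ be the largest even integer with $b(r+1)+r\le K$. Then $m=K-O(1)$ and $\binom Kr\le K^r$. By Lemma \ref{lem:osc},
\[
\limsup_{K\to\infty}\phi_K(K^r)^{1/K}\le C(r+1)^{-(1-2H)},
\]
where $C$ does not depend on $r$. For large $r$ the right side is smaller than $(d+1)^{-A}$.
\end{proof}

\end{document}
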